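# The Limits of Eigenvalue Methods for Order Determination in a Large Dimensional Dynamic Factor Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $R_t=\sum_{i=0}^q\Lambda_if_{t-i}+e_t$ be an $n$-dimensional model with $k$ factors, standard Gaussian noise and a fixed Gram matrix $Q$ of loadings, and let $n/T=c+O(n^{-1/2})$. Bai, Wang, Xue and Harding estimate $(k,q)$ by counting outlying eigenvalues of symmetrized auto-cross covariance matrices. We ask what the remaining eigenvalues can add. At a fixed positive lag, and away from the phase transition, two models whose outliers have the same limits have mutually contiguous spectra. If $c<1/((L+1)(3L+1))$, the joint law of the spectra at lags $0,\dots,L$ is also mutually contiguous with the product of its marginals.

These results give an explicit threshold $\lambda_*(c)\ge\sqrt c$ for the smallest eigenvalue of $Q$. It is less than half of what the original stopping rule needs. Above it, a simple estimator is consistent whenever $q<L$. Below it, we exhibit two models of different orders that no function of these spectra separates when $c$ is in the stated range. For every $c$, no rule whose consistency can be verified one lag at a time separates them.

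## 1. Introduction

For a real symmetric matrix $A$, let $\mathrm{sp}(A)$ be the vector of its eigenvalues in decreasing order. The uniform law on these eigenvalues is the empirical spectral distribution (ESD), and a nonrandom weak limit of ESDs is a limiting spectral distribution (LSD). Two sequences of laws are *mutually contiguous*, written $P_n\bowtie P_n'$, if $P_n(B_n)\to0$ is equivalent to $P_n'(B_n)\to0$. No test separates such sequences with vanishing errors.

We study the real model
$$R_t=\sum_{i=0}^q\Lambda_if_{t-i}+e_t$$
under the following standing assumptions.

- The $e_t$ are i.i.d. $N(0,I_n)$.
- The $f_t\in\mathbb R^k$ are i.i.d. and independent of the noise. Their law is fixed, with mean zero, covariance $I_k$ and finite fourth moment.
- With $\Lambda=(\Lambda_0,\dots,\Lambda_q)$ and $r=k(q+1)$, the $r\times r$ matrix $Q=\Lambda'\Lambda$ is fixed.
- $n/T=c+O(n^{-1/2})$, where $0<c<\infty$.

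Put
$$\Phi(\tau)=\frac1{2T}\sum_{t=1}^T(R_tR_{t+\tau}'+R_{t+\tau}R_t'),\qquad \mathbf s(\tau)=\mathrm{sp}(\Phi(\tau)).$$
An *outlier* is an extreme eigenvalue whose limit lies outside the support of the LSD. Bai, Wang, Xue and Harding (2015), building on Jin et al. (2014) and Wang et al. (2015), estimate $r$ by the number of outliers at lag $0$. This needs $\lambda_{\min}(Q)>\sqrt c$. They estimate $q+1$ by the first positive lag with $2r$ outliers. We ask how much weaker the factors may be if the estimator is an arbitrary function of $\mathbf s(0),\dots,\mathbf s(L)$.

Let $\rho$ be the arcsine law on $[-1,1]$, and define $\theta_c>1$ by
$$\int\frac{x^2}{(\theta_c-x)^2}\,d\rho(x)=c.\tag{1.1}$$
With $\beta_c=\theta_c-\sqrt{\theta_c^2-1}$, set
$$\lambda_*=\frac{c(1-\beta_c)}{\beta_c(1+\beta_c)},\qquad \lambda^*=(1+\theta_c)\lambda_*,\qquad c_L=\frac1{(L+1)(3L+1)}.$$

Call an estimator *lagwise consistent* for a model if there are sets $B_{n,\tau}$ with $\mathrm P(\mathbf s(\tau)\in B_{n,\tau})\to1$ such that it returns the true $(k,q)$ on all of $B_{n,0}\times\dots\times B_{n,L}$. This implies consistency. It is the kind of consistency obtained by locating or counting the outliers of each matrix separately.

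**Theorem 1.1.** *Fix $L\ge2$ and consider estimators that are functions of $\mathbf s(0),\dots,\mathbf s(L)$.*

*(a) The estimator of Section 6 is lagwise consistent for every model with $q<L$ and $\lambda_{\min}(Q)>\lambda_*$.*

*(b) Let $0<\lambda<\lambda_*$. Take two models with $Q=\lambda I_2$, one with $(k,q)=(2,0)$ and one with $(k,q)=(1,1)$. No estimator is lagwise consistent for both. If $c<c_L$, no estimator is consistent for both.*

*(c) A lag $\tau>q$ has $2r$ outliers if and only if $\lambda_{\min}(Q)>\lambda^*$. Moreover $\sqrt c\le\lambda_*<\lambda^*/2$, with equality only at $c=1$.*

Thus the strength needed by the stopping rule can be reduced by the factor $1+\theta_c$, and in the sense of (b) by no more. Part (b) also binds any method designed for a class of noise laws that contains the Gaussian. We do not treat $\lambda=\lambda_*$, and we leave open whether the last sentence of (b) holds for $c\ge c_L$.

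Contiguity of subcritical spectra was proved by Onatski, Moreira and Hallin (2013) for a spiked identity covariance, and by Johnstone and Onatski (2020) for other classical ensembles. Both use explicit eigenvalue densities. Perry et al. (2018) deduce it from contiguity of the data, which can fail in our example (Remark 6.1). For a general population covariance, Dobriban (2017) found the best linear spectral statistics and left open whether their power stays below one under the phase transition. Li, Wang and Yao (2017) and Tieplova and Loubaton (2021) locate outliers of autocovariance matrices. Such results do not limit procedures that use the other eigenvalues.

We bound the score of the spectrum without using its density. The tool is an integration by parts of Schwinger–Dyson type. We also use the Gaussian interpolation of Maurey and Pisier (Pisier, 1986), and an $L^p$ iteration familiar from Yudovich's uniqueness proof.

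Section 2 collects known results, and Section 3 reduces the model to a weighted Wishart matrix. Sections 4 and 5 treat one lag and several lags. Section 6 proves Theorem 1.1. Three lemmas are proved in the Appendix.

We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_p$ for the $L^p$ norm. Lipschitz constants refer to the Euclidean and Frobenius norms. A *Gaussian matrix* has i.i.d. $N(0,1)$ entries. An event is *overwhelming* if its complement has probability at most $Ce^{-n/C}$.

## 2. Some known results

**Lemma 2.1** (elementary facts on contiguity).

*(a) The relation $\bowtie$ is transitive. It is preserved by finite products and by applying a common Markov kernel.*

*(b) A standard Gaussian law is mutually contiguous with its shift by a vector of bounded length. The same holds for a change of the variances to $1+w_i$, if $\sum w_i^2=O(1)$ and $\max|w_i|\to0$.*

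*(c) Say that two kernels are mutually contiguous* given $\omega$ *if, for every $\varepsilon>0$, there are sets $\Omega_n$ of probability eventually at least $1-\varepsilon$ such that $P_n(\cdot|\omega_n)\bowtie P_n'(\cdot|\omega_n)$ for all sequences $\omega_n\in\Omega_n$. Then their mixtures over $\omega$ are mutually contiguous.*

Call a function $Y$ of a Gaussian matrix *regular* if it is $C$-Lipschitz on an overwhelming event and each of its moments grows at most polynomially in $n$. Extending $Y$ from that event and applying Gaussian concentration gives the first part of the next lemma.

**Lemma 2.2** (see Davidson and Szarek, 2001). *A regular $Y$ satisfies $\|Y-\mathrm EY\|_p\le C\sqrt p+o(1)$ for each fixed $p$. The singular values of an $a\times b$ Gaussian matrix, $a\le b$, lie within $\sqrt a+t$ of $\sqrt b$ with probability at least $1-2e^{-t^2/2}$.*

In the next two lemmas $Z$ is an $n\times m$ Gaussian matrix, $m=O(T)$, and $D=\mathrm{diag}(d_j)$ is bounded. Put
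$$\psi_D(\theta)=\frac nT\theta+\frac1T\sum_j\frac{\theta d_j}{\theta-d_j},\qquad \psi(\theta)=c\theta+\int\frac{\theta x}{\theta-x}\,d\rho(x),\qquad d_c=\psi(\theta_c).$$
The function $\psi$ is odd and strictly increasing on $[\theta_c,\infty)$.

**Lemma 2.3** (from Gordon, 1985). *Let $\vartheta>0$ be fixed, with $\vartheta-\max d_j$ bounded below by a positive constant. For each $\varepsilon>0$, the event $\lambda_{\max}(ZDZ'/T)\le\psi_D(\vartheta)+\varepsilon$ is overwhelming.*

Indeed, let $g_0\in\mathbb R$, $g\in\mathbb R^m$ and $h\in\mathbb R^n$ be independent standard Gaussians. Gordon's min–max comparison of $u'Zv+g_0-y'v$ with $h'u+g'v-y'v$, over unit vectors $u,v$ and points $y$ of a closed set $\mathcal Y$, gives
$$\mathrm P(Z'u\in\mathcal Y\text{ for some unit }u)\le2\,\mathrm P(\mathrm{dist}(g,\mathcal Y)\le|h|).$$
Take $\mathcal Y=\{y:y'Dy\ge T(\psi_D(\vartheta)+\varepsilon)\}$. The lemma follows from Bernstein's inequality and
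$$y'Dy\le\vartheta|y-g|^2+\sum_j\frac{\vartheta d_j}{\vartheta-d_j}g_j^2 .$$

For a compactly supported law $\mu$, let $\chi_\mu$ be the inverse near infinity of $z\mapsto\big(c\int(z-x)^{-1}d\mu(x)\big)^{-1}$.

**Lemma 2.4** (Marčenko and Pastur, 1967; Silverstein and Choi, 1995; Benaych-Georges and Nadakuditi, 2011). *Suppose $T^{-1}\sum\delta_{d_j}\to\varrho$ weakly.*

*(a) Adding $ZDZ'/T$ to an independent matrix with LSD $\mu$ adds $\int\theta x(\theta-x)^{-1}d\varrho(x)$ to $\chi_\mu(\theta)$.*

*(b) Let $\varrho=\rho$, and let all $d_j$ lie in $[-1,1]$ except for finitely many fixed ones. Let $\theta_1\ge\dots\ge\theta_a$ be those exceeding $\theta_c$. The $i$th largest eigenvalue of $ZDZ'/T$ tends in probability to $\psi(\theta_i)$ for $i\le a$, and to $d_c$ for fixed $i>a$. The lower end is symmetric.*

Part (b) uses the convergence of the unperturbed extreme eigenvalues to the edges $\pm d_c$ of the LSD. This is supplied by Lemma 2.3 with $\vartheta=\theta_c$.

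**Lemma 2.5** (Fan, Sun and Wang, 2021, Section 4.2). *Suppose a finite family of deterministic matrices converges strongly, meaning that normalized traces and operator norms of all polynomials converge to those of a limit family with a faithful trace. Then the family enlarged by a normalized GOE matrix converges strongly almost surely. In particular, every self-adjoint polynomial has an LSD, and its spectrum eventually lies in any given neighbourhood of the support.*

## 3. Reduction to a weighted Wishart matrix

For a symmetric matrix $D$, let $\mathcal L(D)$ be the law of $\mathrm{sp}(ZDZ'/T)$, where $Z$ is Gaussian with $n$ rows. It depends only on the eigenvalues of $D$, which we call *weights*.

Fix $\tau$ and put $N=T+\tau$. Then $\Phi(\tau)=RJR'/T$ with $R=\Lambda F+Z$. Here $F$ has columns $(f_t',\dots,f_{t-q}')'$. The $N\times N$ matrix $J=J_\tau$ has entries $\frac12\mathbf 1\{|s-t|=\tau\}$ if $\tau\ge1$, and $J_0=I$.

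Condition on $F$, noting that $\|F\|^2=O_P(T)$. Replace $\Lambda$ by $n^{-1/2}Z_1Q^{1/2}$, where $Z_1$ is an independent $n\times r$ Gaussian matrix. After rotations of $\mathbb R^n$, the nonzero rows of the old and new mean matrices are $Q^{1/2}F$ and $(Z_1'Z_1/n)^{1/2}Q^{1/2}F$. These differ by $O_P(1)$ in Frobenius norm. Averaging over $Z_1$ makes the rows of $R$ i.i.d. $N(0,\Sigma)$, where
$$\Sigma=I+XX',\qquad X=n^{-1/2}F'Q^{1/2}.$$
Hence, by Lemma 2.1,
$$\mathrm{Law}(\mathbf s(\tau)\mid F)\bowtie\mathcal L(\Sigma^{1/2}J\Sigma^{1/2})\quad\text{given }F.\tag{3.1}$$

For $\tau\ge1$ and real $|\theta|>1$, define
$$K_\tau(\theta)=c\theta I_r-Q^{1/2}\left(\Big[\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\theta\cos\tau\omega}{\theta-\cos\tau\omega}\,e^{i(a-b)\omega}\,d\omega\Big]_{a,b=0}^q\otimes I_k\right)Q^{1/2}.$$
A *root at lag $\tau$* is a point where $K_\tau$ is singular, counted with the dimension of the kernel. Since $\theta x/(\theta-x)=x+x^2/(\theta-x)$, we have $dK_\tau/d\theta\succeq cI$. So there are at most $r$ roots of each sign.

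Write $(x_j)=\mathrm{sp}(J)$ and $(y_j)=\mathrm{sp}(\Sigma^{1/2}J\Sigma^{1/2})$. The following lemma is proved in the Appendix.

**Lemma 3.1.** *Let $\tau\ge1$.*

*(a) Let $j\le2r$. If there is a $j$th largest positive root $\theta_j$, then $y_j=\theta_j+O_P(n^{-1/2})$. Otherwise $y_j\to1$ in probability. The lower end is symmetric.*

*(b) For $2r<j\le N-2r$ we have $y_j=x_j(1+w_j)$, where $\sum w_j^2=O_P(1/n)$.*

## 4. Contiguity at a single lag

**Lemma 4.1.** *Let $\omega_s$ have law $P_{n,s}$, $0\le s\le1$. Suppose that for every event $B$ the function $P_{n,s}(B)$ is absolutely continuous in $s$, with derivative $\mathrm E[\mathbf 1_B(\omega_s)U_s]$. If $\limsup_n\sup_s\|U_s\|_p\le Cp$ for all $p\ge4$, then $P_{n,0}\bowtie P_{n,1}$.*

*Proof.* Let $\pi_n(s)=P_{n,s}(B_n)$. For fixed $p$ and large $n$, Hölder's inequality gives $|\pi_n'|\le2Cp\,\pi_n^{1-1/p}$. Thus $\pi_n^{1/p}$ is $2C$-Lipschitz. If $\pi_n(s_0)\to0$ and $|s-s_0|\le1/(4C)$, then $\limsup\pi_n(s)\le2^{-p}$ for every $p$, so $\pi_n(s)\to0$. Finitely many such steps cross $[0,1]$ in either direction. ∎

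Our unconditioned scores will have the form $\sqrt n\,\alpha$ with $\mathrm E\alpha=0$. The following observation removes the factor $\sqrt n$. Suppose that
$$\mathrm E[\sqrt n\,\alpha h\mid\mathcal G]=\mathrm E[Y\mid\mathcal G],\tag{4.1}$$
where $\alpha$, $\sqrt n\,h$ and $Y$ are regular and $|\mathrm Eh|\ge1/2$. Put $\zeta=\sqrt n(h-\mathrm Eh)$. Taking expectations in (4.1) gives $\mathrm EY=\mathrm E\alpha\zeta$. Therefore
$$\mathrm E[\sqrt n\,\alpha\mid\mathcal G]=\frac1{\mathrm Eh}\,\mathrm E\big[(Y-\mathrm EY)-(\alpha\zeta-\mathrm E\alpha\zeta)\mid\mathcal G\big].\tag{4.2}$$
By Lemma 2.2, the right side has $L^p$ norm at most $Cp+o(1)$.

**Lemma 4.2.** *Let $D$ be as in Lemma 2.4, with all $d_j\le b$. Let $0<b<\theta'\le\theta''$ be constants such that $\int x^2(\theta''-x)^{-2}d\varrho(x)>c$. Then $\mathcal L(D\oplus\theta_n)\bowtie\mathcal L(D\oplus\tilde\theta_n)$ for any two sequences in $[\theta',\theta'']$.*

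*Proof.* For $\theta\in[\theta',\theta'']$ write
$$M=\frac1T\Big(\theta zz'+\sum_jd_jz_jz_j'\Big),\qquad\ell=\psi_D(\theta),$$
with independent standard Gaussian vectors $z,z_j$. Differentiating the density of $\sqrt\theta z$ gives
$$\partial_\theta\,\mathrm P(M\in B)=\frac1{2\theta}\mathrm E\big[\mathbf 1_B(M)(|z|^2-n)\big].\tag{4.3}$$

By hypothesis there is a $\vartheta>\theta''$ such that $\psi_D'$ is bounded above by a negative constant on $[\theta',\vartheta]$ for large $n$. Apply Lemma 2.3 to $D\oplus\theta$ at $\vartheta$. It shows that, for some $\varepsilon>0$, the event $M\preceq(\ell-\varepsilon)I$ is overwhelming, uniformly in $\theta$. Let $G=\phi(M)$ with $\phi(x)=1/\max(\ell-x,\varepsilon)$. On that event $G=(\ell-M)^{-1}$.

For fixed $j$, the linear flow $\dot z=d_jz_j$, $\dot z_j=-\theta z$ preserves both Lebesgue measure and $M$. Integrate by parts along it, using $z_j'Gz$ times a bounded function of $M$. This gives
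$$\mathrm E\big[(\theta-d_j)(z'z_j)(z_j'Gz)-\theta z'Gz+d_jz_j'Gz_j\mid M\big]=0.$$
Multiply by $d_j/(T(\theta-d_j))$ and sum over $j$. By the definition of $\ell$,
$$\mathrm E\Big[z'(M-\ell)Gz-\frac\theta T(|z|^2-n)z'Gz+\mathrm{tr}(G\Psi)\ \Big|\ M\Big]=0,\qquad\Psi=\frac1T\sum_j\frac{d_j^2}{\theta-d_j}z_jz_j'.$$
This is (4.1) with
$$\alpha=\frac{|z|^2-n}{\sqrt n},\qquad h=1+\frac\theta Tz'Gz\ge1,\qquad Y=\mathrm{tr}(G\Psi)-n+z'\big(I-(\ell-M)G\big)z.$$

The last term of $Y$ vanishes on an overwhelming event. Where the Gaussian matrix $(z,z_1,z_2,\dots)$ has norm at most $C\sqrt n$, the matrices $M$, $\Psi$ and $G$ are bounded and $Cn^{-1/2}$-Lipschitz. For $G$ this uses $\|\phi(A)-\phi(B)\|_F\le\mathrm{Lip}(\phi)\|A-B\|_F$. Hence $\alpha$, $\sqrt n\,h$ and $Y$ are regular. Now (4.2), (4.3) and Lemma 4.1 finish the proof. ∎

For $\tau\ge1$, form the diagonal matrix $D_\tau$ from $(x_j)$ by replacing the largest entries with the roots in $[\theta_c,\infty)$, and the smallest entries with the roots in $(-\infty,-\theta_c]$. Put $D_0=(I_r+Q/c)\oplus I_{T-r}$.

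**Theorem 4.1.** *(a) For $\tau\ge1$, the outliers of $\Phi(\tau)$ converge in probability to $\psi(\theta)$, where $\theta$ runs over the roots with $|\theta|>\theta_c$. Every other eigenvalue of fixed rank from either end converges to $\pm d_c$.*

*(b) For every fixed $\tau\ge0$, $\mathrm{Law}(\mathbf s(\tau)\mid F)\bowtie\mathcal L(D_\tau)$ given $F$. In particular, two models with the same roots in $\{|\theta|\ge\theta_c\}$ at a lag $\tau\ge1$ have mutually contiguous laws of $\mathbf s(\tau)$.*

*Proof.* (a) By Lemma 3.1, $(y_j)$ is uniformly within $o_P(1)$ of the list obtained from $(x_j)$ by substituting all the roots. Apply Weyl's inequality, Lemma 2.4(b) and (3.1).

(b) Multiplying a weight by $1+w$ amounts to rescaling $n$ Gaussian variables. By Lemma 2.1(b), relative changes with $\sum w_j^2=O(1/n)$ therefore preserve contiguity. This settles $\tau=0$, because $X'X=Q/c+O_P(n^{-1/2})$.

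For $\tau\ge1$, Lemma 3.1 lets us replace $y_j$ by $x_j$ for $2r<j\le N-2r$ in the same way. It also lets us replace each $y_j$ that converges to a root with $|\theta|\ge\theta_c$ by that root.

Consider a remaining index $j\le2r$. Choose $\theta''\in(1,\theta_c)$ above the limit of $y_j$. By (1.1) there is a small $\delta>0$ with $\int_{x\le1-2\delta}x^2(\theta''-x)^{-2}d\rho>c$. With probability tending to one, both $x_j$ and $y_j$ lie in $[1-\delta,\theta'']$. Apply Lemma 4.2 with $D$ consisting of the weights $x_l\le1-2\delta$ with $2r<l\le N-2r$.

The omitted weights add an independent orthogonally invariant matrix, and this acts as a Markov kernel on spectra. So $y_j$ may be replaced by $x_j$. Repeat this for each remaining index, changing signs at the lower end. ∎

**Remark 4.1.** Part (a) is included for completeness. Outlier equations of this kind appear in Bai et al. (2015) and, for mixed models, in Fan, Sun and Wang (2021). For $\tau>q$ ours agrees with the former. The new assertion is (b).

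## 5. Contiguity at several lags

Call a compactly supported law $\mu$ *thick* if it has no atoms and
$$\limsup_{\delta\downarrow0}\delta^{-2}\mu[a-\delta,a+\delta]=\infty\quad\text{for every }a\in\mathrm{supp}\,\mu.$$
Call a sequence of random matrices *admissible* if two conditions hold. First, the ESDs converge in probability to a thick $\mu$. Second, for each $\delta>0$ there is a constant that, with probability tending to one, bounds the number of eigenvalues farther than $\delta$ from $\mathrm{supp}\,\mu$.

**Lemma 5.1.** *Let $\xi$ be a standard Gaussian vector, and let $A(\xi)$ be an admissible symmetric $n\times n$ matrix that is $Cn^{-1/2}$-Lipschitz in $\xi$. Let $W=Z_0Z_0'/T$, where $Z_0$ is an independent $n\times m$ Gaussian matrix and $m/T\to\gamma>c$. Then the law of $(\xi,\mathrm{sp}(A(\xi)+W))$ is mutually contiguous with the product of its marginals.*

The proof is in the Appendix. To apply the lemma, we find a Wishart summand of $\Phi(\tau)$ that does not enter the other positive lags.

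Assume $c<c_L$. Fix $0\le\tau\le L$, pad all $J_\sigma$ with zeros to size $T+L$, and condition on $F$ with $\|F\|^2\le CT$. Let $t$ run over the multiples of $3L+1$ in $(L,T-2L]$, and let $\epsilon_t$ denote coordinate vectors. Let $V$ have columns $v_t=\epsilon_t$ if $\tau=0$, and $v_t=(\epsilon_t+\epsilon_{t+\tau})/\sqrt2$ otherwise. Then
$$V'V=I,\qquad V'J_\tau V=bI,\qquad V'J_\sigma V=0\quad(1\le\sigma\le L,\ \sigma\ne\tau),\tag{5.1}$$
where $b=1$ if $\tau=0$ and $b=1/2$ otherwise.

Let $\Pi_0$ project onto the orthogonal complement of the rows of all $FJ_\sigma V$, $0\le\sigma\le L$. Its corank is bounded. Stack the $L$ matrices
$$Z(I-VV')J_\sigma V\Pi_0,\qquad1\le\sigma\le L,$$
into a matrix $B$ with $Ln$ rows.

The vectors $(I-VV')J_\sigma v_t$ are supported in the disjoint blocks $[t-L,t+2L]$. Within a block they are linearly independent, since the first nonzero coordinate is $t-\sigma$, and their Gram matrix does not depend on $t$. Thus $B$ is a Gaussian matrix multiplied on the right by $\Pi_0$, and on the left by a fixed invertible $L\times L$ matrix tensored with $I_n$. By Lemma 2.2, $BB'\succeq\varepsilon TI$ on an overwhelming event.

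Put
$$\Pi=\Pi_0-B'(BB')^{-1}B,\qquad R_1=R-ZV\Pi V',\qquad W=ZV\Pi V'Z'/T.$$
The projection $\Pi$ almost surely has a nonrandom rank $m$, and
$$m/T\to\gamma=\frac1{3L+1}-Lc>c.$$
It depends only on $Z(I-VV')$, which is independent of $ZV$. So $TW$ is Wishart with $m$ degrees of freedom and is independent of $R_1$.

By (5.1) and the choice of $\Pi$, we have $R_1J_\sigma V\Pi=0$ for $\sigma\in\{\tau,1,\dots,L\}$. With $A=R_1J_\tau R_1'/(bT)$, it follows that
$$\Phi(\tau)=b(A+W),\qquad\Phi(\sigma)=R_1J_\sigma R_1'/T\quad(1\le\sigma\le L,\ \sigma\ne\tau).\tag{5.2}$$

**Lemma 5.2.** *The matrix $A$ is admissible.*

This too is proved in the Appendix.

**Theorem 5.1.** *If $L\ge1$ and $c<c_L$, the law of $(\mathbf s(0),\dots,\mathbf s(L))$ is mutually contiguous with $\bigotimes_{\tau=0}^L\mathcal L(D_\tau)$, and hence with the product of its marginals.*

*Proof.* On the overwhelming event $\{\|Z\|\le C\sqrt T,\ BB'\succeq\varepsilon TI\}$, the matrix $A$ is a $Cn^{-1/2}$-Lipschitz function of $Z$. Extend it by Kirszbraun's theorem. This changes all laws by $o(1)$ in total variation.

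In (5.2) we may replace $W$ by a copy independent of $Z$ without changing the joint law. Lemma 5.1, with $\xi=Z$, then shows that $\mathbf s(\tau)$ can be made independent of the spectra at all other positive lags, up to mutual contiguity.

Do this first for $\tau=0$ and then for $\tau=1,\dots,L$. Given $F$, the joint law is therefore mutually contiguous with the product of the conditional marginals. Theorem 4.1(b) and Lemma 2.1 complete the proof. ∎

## 6. Estimation of $k$ and $q$

We now prove Theorem 1.1. For $\theta>1$ put $\beta=\theta-\sqrt{\theta^2-1}$. The Poisson kernel gives
$$\frac{\cos\omega}{\theta-\cos\omega}=-1+\frac{1+\beta^2}{1-\beta^2}\sum_{j\in\mathbb Z}\beta^{|j|}e^{ij\omega}.$$
Its zeroth and first Fourier coefficients are
$$u=\frac{2\beta^2}{1-\beta^2},\qquad v=\frac{\beta(1+\beta^2)}{1-\beta^2}.$$
Both decrease to zero as $\theta$ increases. Hence $\pm\theta$ is a root exactly when $c$ is an eigenvalue of
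$$uQ\quad(\tau>q),\qquad M_\pm=Q^{1/2}(uI\pm vH)Q^{1/2}\quad(\tau=q\ge1),\tag{6.1}$$
and the multiplicities agree. Here $H$ has $I_k$ in blocks $(0,q)$ and $(q,0)$, and zeros elsewhere. Since $u+v=\beta(1+\beta)/(1-\beta)=(1+\theta)u$, at $\theta=\theta_c$ we have
$$\lambda_*=c/(u+v),\qquad\lambda^*=c/u.\tag{6.2}$$

**Proof of (c).** By (6.1), (6.2) and Theorem 4.1(a), a lag $\tau>q$ has two outliers for each eigenvalue of $Q$ above $\lambda^*$, and no others. With $\beta=\beta_c$, equation (1.1) reads $c=2\beta^2(1+4\beta^2-\beta^4)/(1-\beta^2)^3$. Therefore
$$\frac{\lambda_*^2}{c}=1+\frac{(1+\beta^2)(1-2\beta-\beta^2)^2}{(1-\beta)(1+\beta)^5}.$$
This equals one only for $\beta=\sqrt2-1$, that is, for $c=1$. Finally, $\theta_c>1$ gives $\lambda_*<\lambda^*/2$. ∎

**Proof of (b).** For $\theta\ge\theta_c$ we have $\lambda(u+v)\le c\lambda/\lambda_*<c$. So neither model has a root with $|\theta|\ge\theta_c$ at any positive lag. They also share $Q$, so they share every $D_\tau$.

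Suppose an estimator were lagwise consistent for both. By Theorem 4.1(b), the two sets $B_{n,\tau}$ would intersect for each $\tau$ and all large $n$. On the product of these intersections the estimator would take two different values, which is impossible.

If $c<c_L$, Theorem 5.1 makes the two joint laws mutually contiguous. An estimator that converges to $(2,0)$ under the first model then does so under the second. ∎

**Proof of (a).** Let $\hat r$ be the number of eigenvalues of $\Phi(0)$ above $(1+\sqrt c)^2+n^{-1/3}$. Define
$$\hat q=\max\{1\le\tau<L:\ |\mathbf s(\tau)-\mathbf s(\tau+1)|_\infty>n^{-1/3}\},\qquad\hat k=\hat r/(\hat q+1),$$
with $\max\emptyset=0$. Every event used below involves only one lag.

Since $\lambda_{\min}(Q)>\sqrt c$, the law $\mathcal L(D_0)$ has $r$ outliers (Baik and Silverstein, 2006). By interlacing, the next eigenvalue is at most $\|Z\|^2/T\le(1+\sqrt c)^2+O_P(n^{-1/2})$. Theorem 4.1(b) gives $\mathrm P(\hat r=r)\to1$.

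For $q<\tau\le L$ the roots do not depend on $\tau$. After padding with zeros, the ordered weights of these $D_\tau$ differ by $O(1/T)$, by the formula for $(x_j)$ in Section A.1. Also, $\sqrt n$ times each eigenvalue of $ZD_\tau Z'/T$ is regular. Weyl's inequality and a union bound give one nonrandom vector $\bar{\mathbf s}_n$ such that $|\mathbf s(\tau)-\bar{\mathbf s}_n|_\infty\le n^{-1/3}/2$ with probability tending to one under each $\mathcal L(D_\tau)$. Contiguity transfers this to the model, so $\mathrm P(\hat q\le q)\to1$.

By Theorem 4.1(a), it remains to show for $q\ge1$ that lags $q$ and $q+1$ have different multisets of roots in $\{|\theta|>\theta_c\}$. Let $E$ be the largest $Q$-invariant subspace of $\ker H$. The two problems in (6.1) agree on $E$. We may therefore restrict both to $E^\perp$, which contains the range of $H$.

Let $x$ be a unit eigenvector for the largest eigenvalue $\lambda$ of $Q$ on $E^\perp$. Then $Hx\ne0$. Choose the sign for which $\pm x'Hx\ge0$. We have $x'M_\pm x\ge u\lambda$ and $M_\pm x\ne u\lambda x$. Therefore
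$$\lambda_{\max}(M_\pm)>u\lambda\quad\text{for every }\theta>1.\tag{6.3}$$

Next, test $M_\pm$ on $Q^{-1/2}y$, where $\pm Hy=y$. This gives $\lambda_{\max}(M_\pm)\ge(u+v)\lambda_{\min}(Q)$, which exceeds $c$ at $\theta_c$. So $\lambda_{\max}(M_\pm)=c$ at some $\theta_0>\theta_c$, and (6.3) gives $u(\theta_0)\lambda<c$. On $E^\perp$, the point $\pm\theta_0$ is thus a root at lag $q$ and not at lag $q+1$. ∎

Table 1 evaluates the thresholds. As $c\to0$, $\lambda_*\sim\sqrt{2c}$ while $\lambda^*\to1$, so the gain over the stopping rule is unbounded. As $c\to\infty$, $\lambda_*\sim c^{2/3}/2$.

| $c$ | 0.04 | 0.25 | 1 | 5 | 22 |
|---|---|---|---|---|---|
| $\sqrt c$ | 0.200 | 0.500 | 1 | 2.236 | 4.690 |
| $\lambda_*$ | 0.230 | 0.515 | 1 | 2.321 | 5.338 |
| $\lambda^*$ | 1.109 | 1.520 | 2.414 | 5 | 11 |

*Table 1. Thresholds for the count at lag 0, for the estimator above, and for the stopping rule.*

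**Remark 6.1.** For $\sqrt c<\lambda<\lambda_*$, the data do separate the two models of Theorem 1.1(b). The proofs of Lemma 3.1(a) and Theorem 4.1(a) apply to the top eigenvalues of $\Phi(0)+w\Phi(1)$, with $x=1+w\cos\omega$ in place of $\cos\tau\omega$. The roots of the model with $q=1$ solve
$$c=\frac\lambda{2\pi}\int\frac{x}{\theta-x}(1\pm\cos\omega)\,d\omega.$$
The model with $q=0$ has a double root, obtained by omitting $\pm\cos\omega$. For small $w>0$ all these roots produce outliers, and only those of the first model are distinct. The information is lost by taking the eigenvalues of each $\Phi(\tau)$ separately.

## Appendix A. Some proofs

### A.1 Proof of Lemma 3.1

After a permutation, $J$ is a direct sum of $\tau$ tridiagonal blocks of sizes $M=N/\tau+O(1)$. Each block has eigenvalues $\cos(\pi j/(M+1))$, $1\le j\le M$. We repeatedly use the following consequence of the fourth moment assumption: for nonrandom $B$, each entry of $FBF'$ has variance at most $C\|B\|_F^2$.

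(a) The matrix $\Sigma^{1/2}J\Sigma^{1/2}$ is similar to $J+JXX'$. So the multiplicity of $z>1$ as an eigenvalue is the nullity of
$$K_n(z)=\frac nTzI-\frac1TQ^{1/2}F\,zJ(z-J)^{-1}F'Q^{1/2}.$$
For fixed $z$ we have $K_n(z)=K_\tau(z)+O_P(n^{-1/2})$. The variance is $O(1/T)$. For the mean, expand in powers of $J$. Boundary effects contribute $O(l/T)$ to the term $J^l$, and the coefficients decay geometrically.

The ordered eigenvalues of $K_n(z)$ increase in $z$ with slope at least $n/T$. The $j$th smallest vanishes exactly at $y_j$ when $y_j>1$. Evaluate it at $\theta_j$ if that root exists, and at an arbitrary fixed $z>1$ otherwise. Together with $y_j\ge x_j\to1$, this proves the claim. For the lower end, replace $J$ by $-J$.

(b) The perturbation of $J$ has rank at most $2r$, so interlacing gives $|y_j-x_j|\le C_0/T$ for the indices in question. This handles $|x_j|\ge1/2$. Ostrowski's theorem (Horn and Johnson, 2013, Theorem 4.5.9) gives $y_j=x_j(1+w_j)$ with $0\le w_j\le\|\Sigma\|-1$. We take $w_j=0$ if $x_j=0$. By symmetry it remains to treat $0<x_j<1/2$.

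Let $z=\cos\omega\in(0,3/4)$ be at distance $\Delta>0$ from the spectrum of $J$. Within a block, the entries of $(z-J)^{-1}$ are
$$\frac{2\sin(s\omega)\sin((M+1-t)\omega)}{\sin\omega\,\sin((M+1)\omega)},\qquad s\le t.$$
They are $O(1/(T\Delta))$. Hence $E(z)=X'(z-J)^{-1}X$ satisfies $\mathrm E\|E(z)\|^2\le C(T\Delta)^{-2}$.

If $\|zE(z)\|<1$, then
$$I-sX'J(z-J)^{-1}X=I+sX'X-szE(z)$$
is nonsingular for $0\le s\le1$. In that case no eigenvalue of $J(I+sXX')$ crosses $z$.

For $0<\eta\le C_0/T$, the interval $(x_j,x_j+\eta)$ contains boundedly many eigenvalues of $J$. It therefore contains a nonrandom $z$ with $\Delta\ge\eta/C$. Markov's inequality gives
$$\mathrm P(y_j-x_j>\eta)\le C(x_j+\eta)^2/(T\eta)^2.$$

On the event $\{\|\Sigma\|\le C_1\}$, whose probability tends to one, we have $w_j\le b_j:=\min(C_1,C_0/(Tx_j))$. For $w\le b_j$ the last display gives $\mathrm P(w_j>w)\le C(Tw)^{-2}$. Thus
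$$\mathrm E\big[w_j^2;\ \|\Sigma\|\le C_1\big]\le CT^{-2}\big(1+\log_+(Tb_j)\big).$$
The explicit form of the $x_j$ gives $\sum_j\log_+(Tb_j)=O(T)$, which proves (b). ∎

### A.2 Proof of Lemma 5.1

**Step 1: the scores.** By invariance of $W$, the law of $\mathrm{sp}(A+W)$ depends only on $a=\mathrm{sp}(A)$. First take $A=\mathrm{diag}(a)$ nonrandom. With $\nu=m-n-1$, the density of $W$ is proportional to $(\det W)^{\nu/2}e^{-T\,\mathrm{tr}W/2}$. So the score of $\mathrm{sp}(A+W)$ with respect to $a_j$ is
$$S_j=\tfrac12\,\mathrm E[\sqrt n\,\alpha_j\mid\mathrm{sp}(A+W)],\qquad\alpha_j=n^{-1/2}\big(T-\nu(W^{-1})_{jj}\big),$$
and $\mathrm E\alpha_j=0$.

Call $a$ *good* if its ESD is within Lévy distance $\delta_0$ of $\mu$, and at most a fixed number of its entries are farther than $\delta_0$ from $\mathrm{supp}\,\mu$. We show that, for small $\delta_0$ and uniformly over good $a$,
$$\big\|n^{-1/2}|S|\big\|_p\le C\sqrt p+o(1)\quad\text{for each fixed }p\ge4.\tag{A.1}$$

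**Step 2: a smaller matrix.** Fix a large constant $M$. By thickness and a dyadic decomposition, each $a^\circ\in\mathrm{supp}\,\mu$ admits arbitrarily small $\delta$ such that one of the intervals $a^\circ\pm(\delta,2\delta)$ has mass above $2M^2\delta^2/c$. Cover the support by finitely many of the corresponding neighbourhoods $(a^\circ-\delta/2,a^\circ+\delta/2)$, and choose $\delta_0$ accordingly.

Let $a$ be good, and let $a_j$ be within $\delta_0$ of the support. For one of these finitely many $\delta$, there is then a set $\mathcal I$ of $n_1=\lfloor M^2\delta^2T\rfloor$ indices such that the differences $a_j-a_l$, $l\in\mathcal I$, have a common sign and moduli in $[\delta/2,3\delta]$.

Let $\tilde W$ be the inverse of the principal submatrix of $W^{-1}$ indexed by $\mathcal I\cup\{j\}$. Let $\tilde A$ be the corresponding submatrix of $A$, and put $\tilde M=\tilde A+\tilde W$. By Muirhead (1982, Theorem 3.2.10), the Schur complement $\tilde W$ has a Wishart density with the same exponent $\nu$. Moreover $W-(\tilde W\oplus0)$ is independent of $\tilde W$, and its law is invariant under rotations of the coordinates $\mathcal I\cup\{j\}$.

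Thus the conditional law of $\mathrm{sp}(A+W)$ given $\tilde M$ depends only on $\mathrm{sp}(\tilde M)$. A function of $\tilde M$ with zero conditional mean given $\mathrm{sp}(\tilde M)$ therefore has zero conditional mean given $\mathrm{sp}(A+W)$.

**Step 3: integration by parts.** Put
$$\omega=\frac1T\sum_{l\in\mathcal I}\frac1{a_j-a_l},\qquad g=\frac{\nu+n_1}T,\qquad\ell=a_j+\frac g{1-\omega}.$$
Then $M^2\delta/4\le|\omega|\le2M^2\delta$, and $g$ is bounded away from zero because $\gamma>c$. By Lemma 2.2, on an overwhelming event the spectrum of $\tilde M$ lies within $CM\delta$ of $a_j+g$. Here $C$ depends only on $\gamma$, provided $M\delta\le1$. On the other hand, $\ell-a_j-g=g\omega/(1-\omega)$.

Choose $M$ large, and then every $\delta$ small. On the event above, $\ell-\tilde M$ is then definite, of nonrandom sign, with eigenvalues of modulus between $\delta$ and $CM^2\delta$. Let $G$ be a bounded Lipschitz spectral function of $\tilde M$ that equals $(\ell-\tilde M)^{-1}$ there. For small $\delta$, the variable
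$$h_j=(\ell-a_j)G_{jj}-1$$
has constant sign and modulus at least one on that event. Hence $|\mathrm Eh_j|\ge1/2$.

Rotation of $\tilde M$ in the $(j,l)$ plane preserves Lebesgue measure and the spectrum. Its generator sends $G_{lj}$ to $G_{ll}-G_{jj}$, and sends the log density to $\nu(a_l-a_j)(W^{-1})_{jl}$. Therefore
$$\mathrm E\big[G_{ll}-G_{jj}-\nu(a_j-a_l)(W^{-1})_{jl}G_{lj}\mid\mathrm{sp}(\tilde M)\big]=0.$$
Multiply by $\kappa_l=(\ell-a_l)/(a_j-a_l)$ and sum over $\mathcal I$. The choice of $\ell$ gives $\nu+\sum\kappa_l=T(\ell-a_j)$. On the event above, $(\ell-\tilde A)G=I+\tilde WG$, so
$$\sum_{l\in\mathcal I}(W^{-1})_{jl}(\ell-a_l)G_{lj}=(W^{-1})_{jj}+G_{jj}-(\ell-a_j)(W^{-1})_{jj}G_{jj}.$$
Combining these identities with Step 2 yields
$$\mathrm E[\sqrt n\,\alpha_jh_j\mid\mathrm{sp}(A+W)]=\mathrm E[Y_j\mid\mathrm{sp}(A+W)],\tag{A.2}$$
where $Y_j=\sum_{\mathcal I}\kappa_lG_{ll}-T$ on an overwhelming event.

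Since $\gamma>c$, the spectrum of $W$ lies in a fixed compact subset of $(0,\infty)$ on an overwhelming event. There $W^{-1}$, $\tilde W$ and $G$ are $Cn^{-1/2}$-Lipschitz in $Z_0$. Fixed moments of $\|W\|$ and $\|W^{-1}\|$ grow at most polynomially. So $\alpha_j$, $\sqrt n\,h_j$ and $Y_j$ are regular, uniformly in $a$ and $j$, and (A.2) has the form (4.1).

**Step 4: proof of (A.1).** Each of the boundedly many indices not covered by Step 2 contributes at most $\|\alpha_j\|_p\le C\sqrt p+o(1)$. For the others use (4.2), with $\zeta_j=\sqrt n(h_j-\mathrm Eh_j)$, and the conditional Jensen inequality. By Minkowski's inequality, the terms $Y_j-\mathrm EY_j$ and $\mathrm E\alpha_j\zeta_j$ contribute $C\sqrt p+o(1)$. For the products,
$$\Big(\frac1n\sum\alpha_j^2\zeta_j^2\Big)^{1/2}\le\Big(\frac1n\sum\alpha_j^4\Big)^{1/4}\Big(\frac1n\sum\zeta_j^4\Big)^{1/4}.$$

The second factor has $L^{2p}$ norm at most $C\sqrt p+o(1)$. The whole vector $(\alpha_j)$ is $C$-Lipschitz on an overwhelming event. So $(\sum\alpha_j^4)^{1/4}$ is regular, with mean $O(n^{1/4})$, and the first factor has $L^{2p}$ norm at most $C+o(1)$. This proves (A.1).

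**Step 5: interpolation.** By the Hoffman–Wielandt inequality, $a(\xi)=\mathrm{sp}(A(\xi))$ is $Cn^{-1/2}$-Lipschitz. Hence $|a(\xi)-\mathrm Ea(\xi)|_\infty\le\delta_0/3$ on an overwhelming event. By admissibility, some point of this event satisfies the definition of goodness with $\delta_0/3$. Every point of the event is therefore good. Since $S$ always has polynomially bounded moments, (A.1) remains true for the random vector $a(\xi)$.

Let $\tilde\xi$ be an independent copy of $\xi$, and put $\xi_s=\xi\cos s+\tilde\xi\sin s$. As $s$ runs from $0$ to $\pi/2$, the law of $(\xi,\mathrm{sp}(A(\xi_s)+W))$ passes from the joint law to the product law. By the chain rule and Rademacher's theorem, its derivative has the form in Lemma 4.1, with
$$U_s=\big\langle S,\nabla a(\xi_s)\,\dot\xi_s\big\rangle.$$
The vector $\dot\xi_s$ is standard Gaussian and independent of $(\xi_s,W)$. Given the latter, $U_s$ is centred Gaussian with variance at most $C|S|^2/n$. By (A.1), $\|U_s\|_p\le Cp+o(1)$, and Lemma 4.1 applies. ∎

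### A.3 Proof of Lemma 5.2

Construct $A^0$ in the same way as $A$, but with $F=0$ and $\Pi_0=I$, on the circle obtained by joining the ends of the union of the blocks $[t-L,t+2L]$. Then $A-A^0$ has bounded rank. A $\delta$-neighbourhood of a compact set has finitely many gaps, so by interlacing it suffices to prove that $A^0$ is admissible.

Now $J_\sigma$ and $VV'$ are banded block circulant matrices with fixed blocks. A Fourier transform turns them into continuous matrix functions sampled on a grid that becomes dense. So they converge strongly, together with the projections that split $\mathbb R^n\oplus\mathbb R^{\text{time}}$. Realize $Z$, after scaling, as an off-diagonal block of a GOE matrix on this space.

On the event $BB'\succeq\varepsilon TI$ we have $V\Pi V'=VV'\phi(VB'BV'/T)$, where $\phi$ is continuous, $\phi(0)=1$, and $\phi=0$ on $[\varepsilon,\infty)$. The argument of $\phi$ is a polynomial in the matrices just listed. Lemma 2.5 and polynomial approximation of $\phi$ show that $bA^0$ has a compactly supported LSD $\mu$, and that all its eigenvalues approach the support. It remains to show that $\mu$ is thick.

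If $\tau=0$, Lemma 2.4(a) and (5.2) give $\chi_\mu(\theta)=c\theta+(1-\gamma)\theta/(\theta-1)$. Since $c+\gamma<1$, this is a rescaled Marčenko–Pastur law without an atom. It has square root edges and is thick.

If $\tau\ge1$, they give
$$\chi(\theta):=\chi_\mu(\theta)=\theta\Big(c-1+\frac\theta{\sqrt{\theta^2-1}}-\frac\gamma{2\theta-1}\Big).$$
Put $g(z)=\int(z-x)^{-1}d\mu(x)$ and $\theta(z)=1/(cg(z))$. The map $\theta(\cdot)$ preserves the upper half-plane, so $\chi(\theta(z))=z$ holds throughout it by analytic continuation.

An atom of mass $w$ at $a$ would give $\theta(a+iy)\sim iy/(cw)$ as $y\downarrow0$. This forces $a=0$ and $cw=c-1+\gamma<0$, which is impossible.

Suppose next that $\mu[a-\delta,a+\delta]=O(\delta^2)$. Then $g(a+iy)=g_0+O(y\log(1/y))$ with $g_0$ real. So $\theta(a+iy)$ tends to a limit $\theta_0$ that is either a nonzero real number or infinity. The function $\chi$ tends to infinity at $\pm1$, $1/2$ and $\infty$, and it has nonreal boundary values at the other nonzero points of $(-1,1)$. Hence $1<|\theta_0|<\infty$, and $\chi$ is real analytic near $\theta_0$.

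Also $\chi'(\theta_0)\ne0$, since otherwise $y=O(y^2\log^2(1/y))$. The local inverse of $\chi$ agrees with $\theta(z)$ on a vertical segment above $a$. It therefore extends $g$ analytically across $a$, with real values on the real line. By Stieltjes inversion, $a\notin\mathrm{supp}\,\mu$. Thus $\mu$ is thick. ∎
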